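# Spurious Edges in Cluster Variational Structure Learning of Continuous-Time Bayesian Networks: Thresholds for Independent Binary Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

The star approximation makes it feasible to score the structure of a continuous-time Bayesian network (CTBN) from snapshots, but it is not a lower bound on the evidence. We ask when the globally optimized score recognizes that nodes are independent. We consider $N$ independent binary nodes with a common flip rate, noiseless equidistant snapshots, candidate graphs with at most $k<N$ parents per node, and a number of trajectories tending to infinity. With Gamma priors, the score prefers spurious edges once the whole system produces more than $4\cdot2^{-k}$ bits per snapshot. It is consistent below an absolute constant multiple of this value. The cause is a single fast network that appears to fit all data. If the prior admits only networks of total rate at most $1/k$ per sampling interval, failure still occurs, through rate tables that are covering codes. As $k\to\infty$, it then sets in at $\exp(-(1+o(1))k/(2e))$ expected transitions per interval, uniformly in $N$.

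## 1 Introduction

Reconstructing directed interactions from time series is a central task in molecular biology, where a process can usually be measured only at isolated times. CTBNs [2] suit such data because they do not tie the dynamics to the measurement grid. Their exact evidence, however, requires inference in an exponentially large state-space.

For completely observed trajectories, the Bayesian structure score is consistent [3], and penalized likelihood methods have recovery guarantees [6]. For snapshots, the naive mean-field approximation [4] gives a tractable lower bound on the evidence. Linzner and Koeppl [1] introduced the *star approximation*, which was more accurate in their benchmarks, and derived a structure score from it. This approach was extended in [5]. They observed that the approximation is not a lower bound, and tested the score against over-fitting numerically. In static models, surrogate likelihoods are known to give inconsistent parameters [7] or to fail at moment matching [8]. We know of no consistency or inconsistency result for the star score.

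In this manuscript, we determine when the globally optimized star score returns the empty graph on noiseless snapshots of independent, identical binary nodes. The approximation was derived for weak coupling, and here the true coupling is zero. Yet the score integrates over all candidate rates, so it can seek out those at which the approximation is too optimistic. We find two mechanisms by which it does so, and prove a converse for each. The first threshold is determined up to an absolute constant for every in-degree. The second has an asymptotically exact exponent. In both cases the sampling interval must be exponentially small in the permitted in-degree.

## 2 Background

### 2.1 Continuous-time Bayesian networks

A binary CTBN on a directed graph $\mathcal G$, possibly with cycles, flips node $n$ at rate $r_n(z)>0$ in configuration $z\in\{0,1\}^N$. This rate depends only on the *family* of $n$, which consists of $n$ and its parents. Time is measured in sampling intervals. We write
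$$\Lambda(z)=\sum_n r_n(z),\qquad S(r)=\sum_n\max_z r_n(z),$$
and call $S$ the *total rate*. For $p\in[0,1]^N$, we denote by $f(x\oplus p)$ the mean of $f$ when each coordinate $x_n$ is flipped independently with probability $p_n$. We put $|p|=\sum_np_n$ and identify sets with their indicator vectors.

The data are $D$ independent trajectories. Each is observed without noise at a fixed number, at least two, of consecutive integer times. Under the *null model*, the nodes start uniformly and flip independently at rate $h$. Consecutive snapshots are then $x$ and $y=x\oplus J$, where $x$ is uniform and $J$ independently contains each node with probability $q=(1-e^{-2h})/2$. Let $P_0(x,y)$ be the transition probability. The expected number of transitions and the entropy per interval are
$$\nu=Nh,\qquad \mathcal H=-N\,[q\ln q+(1-q)\ln(1-q)].$$

### 2.2 Variational energy

Let $\ell(a|\alpha)=a\ln(a/\alpha)-a+\alpha\ge0$. We use the elementary bounds
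$$\ell(a|\alpha)\ge\theta a-(e^\theta-1)\alpha,\qquad \ell(a|\alpha)\le\frac{(a-\alpha)^2}{\alpha},\qquad \ell(a|\alpha+\beta)\le\ell(a|\alpha)+\beta.\tag{1}$$

In the notation of [1], the star energy for noiseless data is
$$\mathcal F_S=-\sum_n\int dt\sum_{u,\;i\ne j}\ell\big(\tau_n^u(i,j)\,\big|\,m_n(i)\,m_n^u\,\mathcal R_n^u(i,j)\big).$$
Here $m_n$ are node marginals, $m_n^u$ is the product of the parents' marginals, $\mathcal R_n^u$ are the rates, and the fluxes $\tau$ satisfy the continuity equation.

The energy splits over sampling intervals. By the log-sum inequality, the best way to distribute a flux over $u$ is in proportion to $m_n^u\mathcal R_n^u$. We therefore define a *path* from $x$ to $y$ by marginals $p_n(t)\in[0,1]$ and integrable fluxes $a_n,b_n\ge0$ with
$$\dot p_n=a_n-b_n,\qquad p(0)=0,\qquad p(1)=x\oplus y.$$
Thus $p_n$ is the probability of differing from $x_n$. Let $r_n^i(p)$ be $r_n(x\oplus p)$ with $p_n$ set to $i$. The optimized energy of the interval is
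$$F(x,y;r)=-\inf_{\text{paths}}\sum_n\int_0^1\Big[\ell\big(a_n\big|(1-p_n)r_n^0(p)\big)+\ell\big(b_n\big|p_nr_n^1(p)\big)\Big]dt\le0.\tag{2}$$
We call the sum the *cost* of the path, and the second arguments of $\ell$ its *reference fluxes*. For a parentless node the variational principle is exact [4]: its least cost is minus its log transition probability, and is attained by the conditioned chain, or *bridge*.

The star score is
$$\mathrm{score}(\mathcal G)=\ln P(\mathcal G)+\sup_{m,\tau}\ \ln\int e^{\mathcal F_S}\,\pi_{\mathcal G}(dr),$$
where $P(\mathcal G)>0$ and $\pi_{\mathcal G}$ is a fixed product of Gamma distributions. This is the score of [1, Section 4] at its global variational optimum, without Stirling's approximation. Our proofs also apply with the supremum inside the integral.

## 3 A CTBN that fits all data in star approximation

**Theorem 1.** *Let $1\le k<N$ and $\varepsilon>0$. Put $\mathcal B=\{y: y_1\ne y_2,\ y_3=\dots=y_{k+1}=1\}$, a set of density $2^{-k}$. There is a CTBN with at most $k$ parents per node such that*
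$$F(x,y;r)\ge-4\ln2\cdot\mathbf 1\{y\in\mathcal B\}-\varepsilon\qquad\text{for all }x,y.$$

For $k=1$, two nodes copy each other very quickly and all others copy the first, at widely separated speeds. In star approximation, the common marginal of the pair can be steered at vanishing cost. It can therefore write any pattern into the other nodes, starting with the slowest. The derivation is in Appendix A.1.

So one network with one parent per node charges at most about four bits for any snapshot, however large $N$ is. A normalized transition probability must charge at least $N$ bits for some snapshot.

## 4 Consistency of the variational structure score

### 4.1 Expected gain

We assume the null model, fix $N$, $k$ and $h$, and compare all graphs with at most $k$ parents per node as $D\to\infty$. The score is *consistent* if the empty graph is its unique maximizer with probability tending to one. It *fails* if there are a graph and $c>0$ such that, almost surely, this graph eventually beats the empty graph by $cD$. Both are governed by the expected gain
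$$\Gamma(r)=\mathbb E\,[F(x,y;r)-\ln P_0(x,y)]=\mathbb E F+\mathcal H.$$
For the exact evidence, and hence for any lower bound on it, the corresponding quantity is never positive.

**Lemma 2.** *Let the priors be products of Gamma distributions, possibly conditioned on $S\le\sigma$ for some $\sigma>\nu$.*

1. *If $\Gamma(r)>0$ at an interior point of the support of some $\pi_{\mathcal G}$, the score fails.*
2. *If for some $c>0$ we have $\Gamma(r)\le-c\min(1,\|r-h\|^2)$ for all candidate graphs and permitted rates, the score is consistent.*

The proof is in Appendix A.7. To exclude fast networks we use the cost of arriving at a snapshot (Appendix A.2).

**Lemma 3.** *If $0<t\le1$ and $2etS<1$, then $F(x,y;r)\le-(1-2etS)\,t\,\Lambda(y)$.*

The main estimate concerns slow networks (Appendices A.3–A.5). Define
$$\rho(t)=\min(t^2,|t|),\qquad g_n=r_n/h-1,\qquad \Delta_n=\mathbb E\rho(g_n(x)),\qquad \Delta=h\sum_n\Delta_n.$$

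**Proposition 4.** *For every $\varepsilon\in(0,1]$ there are $\sigma,c>0$ and $k_0$ with the following property. If $k\ge k_0$ and $\nu\le e^{-(1+\varepsilon)k/(2e)}$, then every CTBN with at most $k$ parents per node and $S(r)\le\sigma$ satisfies $\Gamma(r)\le-c\Delta$. This holds for every $N$.*

### 4.2 Gamma priors

**Theorem 5.** *There is an absolute constant $c_0>0$ such that, under the null model with Gamma priors and for all $1\le k<N$, the score*

- *is consistent if $\mathcal H\le c_0\,2^{-k}$;*
- *fails if $\mathcal H>4\ln2\cdot2^{-k}$.*

*Proof.* Since $y$ is uniform, failure follows from Theorem 1 and Lemma 2.

For consistency, take $\sigma\le1/(4e)$ and $k_0$ from Proposition 4 with $\varepsilon=1$. If $c_0$ is small, then $\nu\le\mathcal H\le e^{-\max(k,k_0)/e}$. The proposition, applied with $\max(k,k_0)$, therefore covers all rates with $S\le\sigma$.

If $S>\sigma$, apply Lemma 3 with $t=\sigma/S$. A family has at most $2^{k+1}$ states, so $\mathbb E\Lambda\ge2^{-k-1}S$. Hence $\Gamma\le(c_0-\sigma/4)2^{-k}$, which is negative for $c_0<\sigma/4$. Lemma 2 applies. ∎

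### 4.3 Priors restricted to slow networks

The network of Theorem 1 is far too fast to be resolved by the snapshots, so a natural remedy is to forbid such rates. This only changes the exponent.

**Theorem 6.** *Assume the null model, and condition the Gamma priors on $S\le1/k$. For every $\varepsilon\in(0,1)$, all $k\ge k_0(\varepsilon)$ and all $N>k$, the score*

- *is consistent if $\nu\le e^{-(1+\varepsilon)k/(2e)}$;*
- *fails if $e^{-(1-\varepsilon)k/(2e)}\le\nu\le k^{-3}$.*

*Proof.* Apply Lemma 2, using Proposition 4 for consistency and the network of Appendix A.6 for failure. ∎

The constant has a simple explanation. Give a child a rate of about $kh$ on a covering code of its $k$ parents, and a small rate elsewhere. Its mean rate is still $h$. Almost every parent configuration is one flip away from a codeword.

When the child is seen to jump, the optimizer lets the appropriate parent make an excursion with probability $p$. This costs about $pL$, where $L\approx2\ln(1/\nu)$, and gains $\ln(kp)$, because (2) averages rates arithmetically. The best choice $p=1/L$ leaves a gain of $\ln(k/(eL))$, which changes sign at $L=k/e$. Proposition 4 shows that no slow network, with or without cycles, has a better exponent.

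## 5 Results and discussion

The failure criterion of Theorem 5 is explicit. For $N=5$ and $k=2$, the sizes used in Table 1 of [1], it holds at $h=1/30$. Thirty noiseless snapshots per transition of each node are thus not enough for consistency.

This does not contradict the experiments in [1]. Our statements concern $D\to\infty$, and the fast network overcomes its prior penalty only at very large $D$. They also concern the global optimum, which a fixed-point iteration need not find. The covering-code network shows that failure does not depend on extreme rates: for $N\le k^3$, none of its rates exceeds $(1+o(1))kh$.

We have not optimized the constants. Our $c_0$ is very small and our $k_0(\varepsilon)$ is very large.

## 6 Conclusion

On noiseless snapshots of independent, identical binary nodes, the globally optimized star score needs a sampling interval exponentially small in the permitted in-degree. Under Gamma priors, the critical entropy per snapshot is of order $2^{-k}$. Under the restriction $S\le1/k$, failure sets in at $\exp(-(1+o(1))k/(2e))$ transitions per interval. Thresholds for noisy observations and for interacting ground truths remain open.

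## References

[1] D. Linzner and H. Koeppl. Cluster variational approximations for structure learning of continuous-time Bayesian networks from incomplete data. NeurIPS, 2018. arXiv:1809.04294.

[2] U. Nodelman, C. R. Shelton and D. Koller. Continuous time Bayesian networks. UAI, 2002.

[3] U. Nodelman, C. R. Shelton and D. Koller. Learning continuous time Bayesian networks. UAI, 2003.

[4] I. Cohn, T. El-Hay, N. Friedman and R. Kupferman. Mean field variational approximation for continuous-time Bayesian networks. UAI, 2009. arXiv:1205.2655.

[5] D. Linzner, M. Schmidt and H. Koeppl. Scalable structure learning of continuous-time Bayesian networks from incomplete data. NeurIPS, 2019.

[6] M. Shpak, B. Miasojedow and W. Rejchel. Structure learning for CTBN's via penalized maximum likelihood methods. arXiv:2006.07648, 2020.

[7] M. J. Wainwright. Estimating the "wrong" graphical model: benefits in the computation-limited setting. JMLR 7:1829–1859, 2006.

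[8] U. Heinemann and A. Globerson. What cannot be learned with Bethe approximations. UAI, 2011.

[9] G. A. Kabatiansky and V. I. Panchenko. Unit sphere packings and coverings of the Hamming space. Problems of Information Transmission 24(4):261–272, 1988.

[10] S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal. 163:1–28, 1999.

# Supplementary Material

## A Derivations

### A.1 Proof of Theorem 1

We let $M\to\infty$ with $N$ fixed, and put
$$R_n=M^{2n},\qquad t_*=M^{-2N-1},\qquad R'=M^2/t_*,\qquad R=R'^2M^{k+2}.$$
The rates are
$$r_1=r_2=M^{-1}+R'\,\mathbf 1\{z_1=z_2\}+R\,\mathbf 1\{z\in\mathcal B\},\qquad r_n=M^{-1}+R_n\mathbf 1\{z_n\ne z_1\}\quad(n\ge3).$$
Let $m_n$ be the probability of state $1$. By (1), ignoring a term of a rate costs at most its size times the duration. Following the master equation of the remaining terms costs nothing more. The following three moves also cost $o(1)$.

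*Nudge.* Move the marginals linearly by $O(1/M)$ in time $1/(MR)$, using one-directional fluxes. All rates lie in $[1/M,3R]$, so the cost is $O(\ln M/M)$.

*Diagonal slide.* Suppose $m_1=m_2$ and all marginals lie in $[1/M,1-1/M]$. All reference fluxes of nodes 1 and 2 lie in $[s,s+2R']$, where
$$s=R\,m_1(1-m_1)\prod_{j=3}^{k+1}m_j\ge RM^{-k-1}.$$
Use the upward and downward fluxes $s+(\dot m_1)_\pm$. At speeds up to $1/t_*$, the pair pays $O(R'^2/s)=O(1/M)$ per unit time, by (1).

*Antidiagonal slide.* Suppose $m_1=1-m_2\in[1/M,1-1/M]$ and one of $m_3,\dots,m_{k+1}$ is zero. The reference fluxes of the pair now lie in $[s,s+1]$ with $s=R'm_1(1-m_1)$. In the same way, a slide at constant speed and of duration $t_*$ costs $O(M/(t_*R'))=O(1/M)$.

We now construct a path from $x$ to $y$.

1. Nudge all marginals into $[1/M,1-1/M]$. For a time $1/(MR')$, hold the nodes $n\ge3$ still and let the pair follow its $R$-term. This costs $O(1/M)$, preserves $m_1+m_2$, and reduces $|m_1-m_2|$ below $e^{-M}$. Nudge the pair onto the diagonal.

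2. Let the nodes $n\ge3$ follow $\dot m_n=R_n(m_1-m_n)$, which keeps them in $[1/M,1-1/M]$. The pair first waits, sliding at speed zero, so that the whole path has duration one. For $n=3,\dots,N$ in turn, it slides in time $t_*$ to within $1/M$ of $y_n$ and stays there for time $M/R_n$. Finally it slides in time $t_*$ to within $1/M$ of $y_1$ if $y_1=y_2$, and to $1/2$ otherwise.

   After its turn, node $n$ is within $O(1/M)$ of $y_n$. The rest of this step lasts $O(1/(MR_n))$, so it remains within $O(1/M)$.

3. If $y_1=y_2$, nudge to $y$. Otherwise nudge the nodes $n\ge3$ to their targets and hold them there for the remaining time $O(t_*)$, at cost $O(1/M)$. If $y\notin\mathcal B$, finish with an antidiagonal slide and a nudge.

4. If $y\in\mathcal B$, say with $y_1=1$, nudge the pair to $m:=m_1=1-m_2=1/2+1/M$. For each of the two nodes, the $R$-term gives reference fluxes $R(1-m)^2$ towards the target and $Rm^2$ away from it. Use these two fluxes with their roles exchanged. Then $\dot m=R(2m-1)$, and $m$ reaches $1$ in time $O(\ln M/R)$. Since $\ell(a|\alpha)+\ell(\alpha|a)=(a-\alpha)\ln(a/\alpha)$, the cost is
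$$4\int_{1/2}^1\ln\frac m{1-m}\,dm+o(1)=4\ln2+o(1).\qquad∎$$

### A.2 Proof of Lemma 3

Consider only the window $[1-t,1]$. Let $s_n$ be the largest probability, in this window, that node $n$ differs from $y_n$, and put $s=\sum_ns_n$. Let $a,b$ be its fluxes away from and towards $y_n$, with reference fluxes $\alpha,\beta$. Then
$$\int b\ge\int a,\qquad \int b\ge s_n,\qquad \int\beta\le tSs_n,\qquad \alpha\ge(1-s)\,r_n(y).$$
Put $u=2etS<1$. Apply the first bound in (1) with $e^\theta=u$ for $a$ and $e^\theta=e/u$ for $b$. The cost of node $n$ is at least
$$\int b+(1-u)\int\alpha-\frac eu\int\beta\ \ge\ \frac{s_n}2+(1-u)(1-s)\,t\,r_n(y).$$
Sum over $n$ and use $t\Lambda(y)\le1/2$. ∎

### A.3 Stability of a single bridge

Consider one node with constant rate $h\le1/2$. We call it *flipping* if its endpoints differ, and *resting* otherwise. Let $(p^\circ,a^\circ,b^\circ)$ be its bridge. The bridge makes $2j$ jumps if resting and $2j+1$ if flipping, where $j$ has probability at most $h^{2j}/(2j)!$. The mean number of jumps, $\int(a^\circ+b^\circ)$, is $h\tanh h$ or $h\coth h$ respectively. In particular,

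- for a resting node, $\int(a^\circ+b^\circ)\le h^2$ and $p^\circ\le h^2$;
- for a flipping node, $\int(a^\circ+b^\circ)\le1+h^2$ and $\int b^\circ\le h^2$.

For any path, let $K$ be its cost at rate $h$ plus the log transition probability. For bounded functions $u(t),v(t)$, let $Z$ be the sum of $u$ over the outward jumps of the bridge and of $v$ over its returns. The Gibbs variational inequality reads
$$\int(ua+vb)-K\le\ln\mathbb Ee^Z.\tag{3}$$

To verify it, solve $\dot\psi_0=h\psi_0-he^u\psi_1$ and $\dot\psi_1=h\psi_1-he^v\psi_0$ backwards, with terminal value $1$ at the observed state and $\kappa>0$ at the other. Apply (1) with $e^\theta=e^u\psi_1/\psi_0$ for $a$ and $e^\theta=e^v\psi_0/\psi_1$ for $b$. The integrand of the cost is then at least $ua+vb+\frac d{dt}[(1-p)\ln\psi_0+p\ln\psi_1]$. Integrate and let $\kappa\to0$. By the Feynman–Kac formula, $\psi_0(0)$ tends to the transition probability times $\mathbb Ee^Z$.

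Put $d=\int(|a-a^\circ|+|b-b^\circ|)$ and $d'=\int|b-b^\circ|$. Since $p-p^\circ$ vanishes at both ends, $|p-p^\circ|\le d/2$. For $\theta,\theta'\ge0$ and an absolute constant $C$,
$$\text{resting:}\quad\theta d-K\le Ch^2(e^\theta-1)^2\qquad\text{if }he^\theta\le1,\tag{4}$$
$$\text{flipping:}\quad\theta d+\theta'd'-K\le C\theta^2+Ch^2e^{\theta'}\min(1,\theta')^2\qquad\text{if }\theta\le1,\ h^2e^{\theta'}\le1.\tag{5}$$

Indeed, take $u=\theta\,\mathrm{sgn}(a-a^\circ)$ and $v=(\theta+\theta')\,\mathrm{sgn}(b-b^\circ)$ in (3), with $\theta'=0$ for (4). The left sides are at most
$$\mathbb E[e^Z-1-Z]\le\mathbb E\big[e^{|Z|}\min(1,|Z|)^2\big].$$
We have $|Z|\le2j\theta$ for a resting node and $|Z|\le\theta+j(2\theta+\theta')$ for a flipping node. Summing over $j$, and using $e^\theta\min(1,\theta)\le2(e^\theta-1)$, gives both bounds.

### A.4 Two inequalities on the cube

The first resembles the infimum-convolution inequalities of [10], and is the source of the constant in Theorem 6.

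**Lemma 7.** *Let $\varepsilon\in(0,1]$ and $L=(1+\varepsilon/2)k/e$. For $f>0$ on a cube of dimension at most $k$, put*
$$\Phi(x)=\max\Big\{-2,\ \sup_p\,\big[\ln f(x\oplus p)-L|p|\big]\Big\}.$$
*There is $c_1=c_1(\varepsilon)>0$ such that, for $k$ large in terms of $\varepsilon$, $\ \mathbb E[\Phi-(f-1)]\le-c_1\mathbb E\rho(f-1)$.*

*Proof.* Put $v=(1+\varepsilon/2)^{-1/2}$ and $u_0=(v/2)\ln(1/v)$. Let $\pi_p(I)$ be the probability that the flipped set is $I$. Then
$$\sum_I\pi_p(I)L^{|I|}\le e^{L|p|},\qquad \pi_p(I)e^{-L|p|}\le(eL)^{-|I|}.$$
Use the first bound for $I=\emptyset$ and the terms with $f(x\oplus I)\le u_0L^{|I|}$, and the second for the rest. This gives
$$f(x\oplus p)e^{-L|p|}\le\max(f(x),u_0)+\sum_{I\ne\emptyset}\frac{f(x\oplus I)}{(eL)^{|I|}}\mathbf 1\{f(x\oplus I)>u_0L^{|I|}\}.$$

Let $\chi(t)=t$ for $t\le1$ and $\chi(t)=1+\ln t$ otherwise. Let $\varphi(u)=\ln u$ for $u\ge v$ and $\varphi(u)=\ln v+u/v-1$ otherwise. Then $\varphi>-2$, the function $\chi$ is increasing and subadditive, and
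$$\ln(u+z)\le\varphi(u)+\chi(z/v).$$
For $u\ge v$ this follows from $\ln(1+t)\le\chi(t)$. For $u<v$ it follows from $\ln(s+t)\le s-1+\chi(t)$.

Since $veL=k/v$ and $x\oplus I$ is uniform, we obtain $\mathbb E\Phi\le\mathbb E[\varphi(\max(f,u_0))+Q(f)]$, where
$$Q(z)=\sum_{j\ge1}\frac{k^j}{j!}\,\chi\big(z(v/k)^j\big)\,\mathbf 1\{z>u_0L^j\}.$$
The last nonzero term is at most $vz$. In every earlier term $z>u_0L^{j+1}$, so $\chi(t)\le2\sqrt t$ bounds it by $2z(u_0L)^{-1/2}e^{j/2}/j!$. Hence $Q(z)\le(v+o(1))\,z\,\mathbf 1\{z>u_0L\}$.

The margin $z-1-\varphi(\max(z,u_0))-Q(z)$ is therefore at least

- $\tfrac12\ln(1/v)$ for $z\le u_0$;
- $v-1-\ln v$ for $u_0\le z\le v$;
- $z-1-\ln z$ for $v\le z\le u_0L$;
- $(1-v-o(1))z$ for $z>u_0L$.

In each range it is at least $c_1\rho(z-1)$. ∎

**Lemma 8.** *For $\gamma>0$, put $\omega_n(x)=\sup_{|p|\le\gamma k}|g_n(x\oplus p)|$ and $W=2e^{2\sqrt\gamma(k+1)}$. If $n$ has at most $k$ parents, then*
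$$\mathbb E\rho(\omega_n)\le W\Delta_n,\qquad \rho(\|g_n\|_\infty)\le2^{k+1}\Delta_n.$$

*Proof.* The second bound is immediate. The function equal to $t^2$ for $|t|\le1$ and $2|t|-1$ otherwise is convex and lies between $\rho$ and $2\rho$. By Jensen's inequality,
$$\rho(g_n(x\oplus p))\le2\sum_I\pi_p(I)\,\rho(g_n(x\oplus I)),$$
where $I$ ranges over subsets of the family. For $|I|=j$, the AM–GM inequality gives $\pi_p(I)\le(\gamma k)^j/j!$. Finally, $\sum_j\gamma^j(k+1)^{2j}/j!^2\le W/2$. ∎

### A.5 Proof of Proposition 4

**Parameters.** Take $L$ and $c_1$ from Lemma 7, and set
$$\gamma=(\varepsilon/100)^2,\qquad \zeta=e^{-\varepsilon k/(8e)},\qquad \eta=\zeta e^{-L/2}.$$
Then $\nu\le\zeta\eta$, and $W\le\zeta^{-1/2}$ for large $k$. Choose $\sigma$ so small that $\gamma\ln(1/(9\sigma))\ge11$ and $2e\sigma\le c_1/4$. We take $k$ large, so that in particular $\nu\le\sigma$. Constants $C$ are absolute.

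Let $\Phi_n(x)$ be the function of Lemma 7 for $r_n/h$, viewed as a function of the parents with $x_n$ fixed.

**Removing the linear part.** Fix $x$, $J$ and a path of finite cost. Put $A_n=r_n^0(p)/h$ and $B_n=r_n^1(p)/h$, and define $K_n,d_n,d'_n$ as in A.3. By (2),
$$-\text{cost}-\ln P_0=\sum_nT_n-h\sum_n\int g_n(x\oplus p),\qquad T_n=\int(a_n\ln A_n+b_n\ln B_n)-K_n.\tag{6}$$
A superscript $\circ$ denotes evaluation along the bridges. Define
$$G^\circ=\sum_nT_n^\circ-h\sum_n\int g_n(x\oplus p^\circ),\qquad T_n^\circ=\int\big[a_n^\circ(A_n^\circ-1)+b_n^\circ(B_n^\circ-1)\big].$$
Given $J$, the bridges do not depend on the uniform point $x$. Moreover $\mathbb E\int(a_n^\circ+b_n^\circ)=h$. Hence $\mathbb EG^\circ=0$. Writing $V$ for (6) minus $G^\circ$, we have $\Gamma=\mathbb E\sup_{\text{paths}}V$.

Put $\delta=\frac12\sum_{n\notin J}d_n$, so that $\sum_{n\notin J}p_n\le\delta+\nu^2$. We call the path *local* if $|J|\le10$ and $\delta\le\gamma k/2$.

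We need bounds $w_n$ on $|g_n(x\oplus\cdot)|$ that hold on the convex hull of $0,p(t),p^\circ(t)$, even after up to two coordinates are reset to $0$ or $1$. The *global* choice $w_n=\|g_n\|_\infty$ is always valid. The *local* choice $w_n=\omega_n(x)$ is valid for local paths. In either case,
$$\Omega:=h\sum_nw_n\le S+\nu\le2\sigma.$$
Separating the terms with $w_n\le1$, and applying Cauchy–Schwarz to them, gives
$$\Omega\le\nu+h\sum_n\rho(w_n),\qquad \Omega^2\le2(\nu+\Omega)\,h\sum_n\rho(w_n).\tag{7}$$

**Resting nodes.** The partial derivatives of $g_n(x\oplus p)$, $A_n$ and $B_n$ are bounded by $2w_n$. Each of these three functions therefore differs from its value along the bridges by at most $w_n\sum_id_i$.

Let $\lambda(A)=A-1$ for $A\le1$ and $\lambda(A)=\ln A$ otherwise. Then $\ln A\le\lambda(A)\le A-1$ and $|\lambda(A)|\le\ln(1+2|A-1|)$. Replace $\ln$ by $\lambda$ in $T_n$, and split each flux into its bridge value and the difference. For every node this yields
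$$T_n-T_n^\circ\le d_n\ln(1+2w_n)-K_n+w_n\Big(\sum_id_i\Big)\int(a_n^\circ+b_n^\circ).\tag{8}$$
With $U_n=T_n-T_n^\circ+2\Omega d_n$, it follows that
$$V\le\sum_{n\in J}U_n+\sum_{n\notin J}\big[(\ln(1+2w_n)+2\Omega)d_n-K_n\big].$$
Apply (4) with parameter $\ln(1+2w_n)+2\Omega+\theta$, and use $\sum_nh^2w_n^2\le\Omega^2$ and $Nh^2\le\nu^2$. Whenever $\theta\ge0$ and $3(\nu+\Omega)e^\theta\le1$, we obtain
$$V\le\sum_{n\in J}U_n-2\theta\delta+Ce^{2\theta}\big(\Omega^2+\nu^2\min(1,\theta)^2\big).\tag{9}$$

**Flipping nodes.** Let $n\in J$ and $\bar A_n=\sup_tA_n\le1+w_n$. Since $\int a_n=1+\int b_n$,
$$T_n\le\ln\bar A_n+2\ln(1+w_n)\,(d_n'+h^2)-K_n.$$
Then (5), with $\theta=2\Omega$ and $\theta'=2\ln(1+w_n)$, gives
$$U_n\le\ln\bar A_n-T_n^\circ+C(\nu+\Omega)^2.\tag{10}$$
Always $|T_n^\circ|\le2w_n$. Since $T_n^\circ$ involves only the bridges, we also have
$$|T_n^\circ|\le2\omega_n\ \text{ if }|J|\le10,\qquad |T_n^\circ-g_n(x)|\le C\nu^2\omega_n\ \text{ if }J=\{n\}.\tag{11}$$
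Finally, $\ln(1+w)\le k+1+e^{-k}\rho(w)$ and Lemma 8 give
$$\ln\bar A_n\le k+1+\xi_n,\qquad \xi_n:=2(2/e)^k\Delta_n.\tag{12}$$

Call $x$ *good* if $h\sum_n\omega_n(x)\le\eta$, and *bad* otherwise. Put $\Psi=h\sum_n\rho(\omega_n)$. Lemma 8, (7) and Markov's inequality give
$$\mathbb E\Psi\le W\Delta,\qquad \nu\,\mathbb P(\text{bad})\le2\zeta W\Delta.\tag{13}$$
For good $x$ and the local choice, $\Omega^2\le4\eta\Psi$. We now bound $V$ in all cases.

**Case 1: $J=\emptyset$.** For good $x$ and a local path, (9) with $\theta=0$ gives $V\le C\eta\Psi$.

For bad $x$ and any path, use Lemma 3 with $t=1$. Since $-\ln P_0\le\nu$ and $|G^\circ+\Lambda(x)|\le C\nu$,
$$V\le2e\sigma\Lambda(x)+C\nu\le2e\sigma\,h\sum_n\rho(g_n(x))+C\nu.$$

**Case 2: $J=\{n\}$.** For good $x$ and a local path, we claim that
$$V\le\Phi_n(x)-g_n(x)+C\zeta^2\rho(\omega_n)+C\eta\Psi.\tag{14}$$
Write $w=\omega_n(x)$. If $w>1/8$, insert $\ln\bar A_n\le\Phi_n+L(\delta+\nu^2)$ and (11) into (10), and use (9) with $\theta=L/2$. The terms in $\delta$ cancel, and the remaining error is at most $C\zeta^2(1+w)\le C\zeta^2\rho(w)$.

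If $w\le1/8$, put $f=1+g_n(x)$ and $s=\min(1,\delta+\nu^2)$. All parents of $n$ are resting, so
$$|A_n-f|\le2ws,\qquad |A_n^\circ-f|\le2w\nu^2,\qquad |A_n-A_n^\circ|,\ |B_n-B_n^\circ|\le2w\delta.$$
Dropping the index $n$, concavity of the logarithm gives
$$T+K\le\ln f+(f-1)\int b+\int a\,\frac{A-f}{f}+\int b\,(B-1),$$
whereas
$$T^\circ=f-1+(f-1)\int b^\circ+\int a^\circ(A^\circ-f)+\int b^\circ(B^\circ-1).$$
Subtracting, we find
$$U_n\le\ln f-g_n(x)+(3ws+2\Omega)d_n+2wd_n'-K_n+C(w\delta+w^2\nu^2).$$
By (5) and $s^2\le\delta+\nu^2$, this is at most $\ln f-g_n(x)+C'(w\delta+w^2\nu^2+\Omega^2)$ for an absolute constant $C'$. Now use (9) with $\theta=C'w$, and $\ln f\le\Phi_n$. This proves (14).

For bad $x$ and any path, take the global choice and $\theta=0$. By (9)–(12) and $\Phi_n\ge-2$, the bound (14) holds after adding $Ck+\xi_n$.

**Case 3: $|J|\ge2$.** For either valid choice of the $w_n$, we claim that
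$$V\le C|J|^2\Big(\sum_{n\in J}\rho(w_n)+\Omega^2\Big).\tag{15}$$
Put $w=\sum_{n\in J}w_n$, so that $\rho(w)\le|J|\sum_{n\in J}\rho(w_n)$. If $w>1/8$, then (10) and (9) with $\theta=0$ give $V\le3w+C|J|\le C|J|\rho(w)$. If $w\le1/8$, then (8) gives
$$\sum_{n\in J}U_n\le\sum_{n\in J}\big[(4w+2\Omega)d_n-K_n\big]+4w\delta.$$
Apply (5), and then (9) with $\theta=2w$. This proves (15). We use it with the local choice for local paths, and with the global choice when $|J|>10$.

**Case 4: $|J|\le10$ and $\delta>\gamma k/2$.** These are the remaining paths. Take the global choice and $\theta=\ln(1/(9\sigma))$, so that $2\theta\delta\ge11k$. By (9), (10) and (12),
$$V\le\sum_{n\in J}(\xi_n-T_n^\circ)-k/2.$$
By (11), $\omega_n\le1+\rho(\omega_n)$ and $\Phi_n\ge-2$, these paths satisfy the bounds found for local paths in Cases 1–3, after adding $\sum_{n\in J}\xi_n$.

**Summation.** We have $h/2\le\mathbb P(J=\{n\})\le h$. By Lemma 7, the terms $\Phi_n-g_n$ contribute at most $-c_1\Delta/2$ to $\Gamma$. The other contributions are as follows.

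- The terms $\xi_n$ contribute at most $C(2/e)^k\Delta$.
- By (13), the other errors in Cases 1 and 2 contribute at most $(2e\sigma+Ck\zeta W)\Delta$.
- For $2\le|J|\le10$, we have $\mathbb P(n\in J,|J|\ge2)\le h\nu$ and $\mathbb P(|J|\ge2)\le\nu^2$. By (7) and (13), the bound (15) contributes at most $C\nu W\Delta$.
- For $|J|>10$, we have $\mathbb E[|J|^2;\,n\in J,|J|>10]\le Ch\nu^{10}$ and $\mathbb E[|J|^2;\,|J|>10]\le C\nu^{11}$. By (7) and Lemma 8, the bound (15) contributes at most $C\nu^{10}2^k\Delta$.

Since $W\le\zeta^{-1/2}$ and $\nu^{10}\le e^{-k}$, we conclude that $\Gamma\le-(c_1/4-o(1))\Delta$ as $k\to\infty$, uniformly in $N$, $h$ and $r$. ∎

### A.6 The covering-code network

By [9], there are sets $\mathcal C\subset\{0,1\}^k$ of density $\mu=(1+o(1))/k$ such that every point is within Hamming distance one of $\mathcal C$. For $k=2^j-1$ one can take a Hamming code.

Assume $e^{-(1-\varepsilon)k/(2e)}\le\nu\le k^{-3}$, and put $\kappa=\varepsilon/8$. Nodes $1,\dots,k$ have no parents and flip at rate $h'=\max(h,\nu/k^3)$. They are the parents of each of the other $N'=N-k$ nodes, which flip at rate $hf$, where
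$$f=\kappa+(1-\kappa)\mathbf 1_{\mathcal C}/\mu,\qquad \mathbb Ef=1.$$
Then $S\le kh'+\nu/\mu<1/k$ for large $k$. We show that $\Gamma>0$.

Start from the bridges with rate $h'$ for the parents and $h$ for the children. If $h'>h$, each parent loses a relative entropy of at most $h'$ against the null model. Their total loss is thus at most $\nu/k^2=o(N'h)$, since $N\le(k+1)N'$.

For the children, use their terms in (6). The integral of $g_n=f-1$ has mean zero along the bridges. Whatever paths the parents take,
$$T_n\ge\ln\kappa\int(a_n^\circ+b_n^\circ).$$
Let $E_n$ be the event that $J=\{n\}$ and the parents' configuration lies outside $\mathcal C$. It has probability $(1-o(1))h$. The integral above has mean $h$ and is at least one on $E_n$. So the complement of $E_n$ contributes at least $-o(h)$ to $\mathbb ET_n$.

On $E_n$, choose a parent $i$ whose flip leads into $\mathcal C$. Put $L'=2\ln(1/h')$, so that
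$$6\ln k\le L'\le(1-\varepsilon)k/e+6\ln k.$$
Replace the bridge of $i$ by
$$p_i(t)=\frac1{L'}\min\Big(1,\frac t\kappa,\frac{1-t}\kappa\Big),\qquad a_i=(\dot p_i)_+,\qquad b_i=(\dot p_i)_-.$$
Its cost is at most $(2\ln(1/h')+O_\kappa(1))/L'+h'=1+o(1)$. The children's terms $h\int g$ change by at most $\nu/\mu=o(1)$ in total.

We now have $A_n\ge(1-o(1))(1-\kappa)p_i/\mu$ and $B_n\ge\kappa$. Also
$$a_n^\circ(t)=\frac{h\cosh(ht)\cosh(h(1-t))}{\sinh h}=1+O(h^2).$$
Hence $T_n\ge\ln\frac{1-\kappa}{\mu L'}-2\kappa-o(1)$. The net gain on $E_n$ is at least
$$\ln\frac{1-\kappa}{e\mu L'}-2\kappa-o(1)\ \ge\ \ln\frac{1-\kappa}{1-\varepsilon}-2\kappa-o(1)\ \ge\ \frac\varepsilon2.$$
The events $E_n$ are disjoint, so $\Gamma\ge(\varepsilon/2-o(1))N'h>0$. ∎

### A.7 Proof of Lemma 2

Here constants may depend on everything except $D$. Let $\mathcal L_0$ be the sum of $\ln P_0$ over all observed intervals.

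*Failure.* For each of the finitely many pairs $(x,y)$, fix nearly optimal $(m,\tau)$ for the given rates. The energy is then continuous in $r$. Its mean therefore exceeds $-\mathcal H$ by a positive constant throughout a compact neighborhood of positive prior mass. By the law of large numbers, the score of this graph eventually exceeds $\mathcal L_0+cD$.

On the empty graph the variational principle is exact. Its score is thus at most the maximal log-likelihood of independent two-state chains, which is $\mathcal L_0+o(D)$ almost surely.

*Consistency.* For the empty graph, insert the null bridges. The energy becomes $\mathcal L_0$ plus $2N$ terms of the form $M\ln(r/h)-T(r-h)$, one for each rate, with $0\le M=O(D)$. On at least one side of $h$, each term is bounded below by a constant on an interval of length $D^{-1/2}$. Hence
$$\mathrm{score}(\emptyset)\ge\mathcal L_0-N\ln D-O(1).$$

A nonempty graph has at least $2N+2$ rates. Bound its score from above by moving the supremum inside the integral. Every pair $(x,y)$ has positive probability and $F\le0$. So the empirical mean of $F$ is at most $(1-o(1))\mathbb EF$, uniformly in $r$. Rates outside a fixed neighborhood of $h$ therefore contribute at most $e^{\mathcal L_0-cD}$ to the integral.

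Inside the neighborhood, $|F-\ln P_0|\le C\|r-h\|$. The lower bound follows by inserting the bridges into (6). The upper bound follows from (6) and (3) with $u=v=\max_n\|g_n\|_\infty$. The central limit theorem for the pair frequencies now gives, uniformly in this neighborhood,
$$\sum_{\text{intervals}}F\le\mathcal L_0+O_P(\sqrt D)\,\|r-h\|-cD\|r-h\|^2.$$
Integrating against the locally bounded prior density yields
$$\mathrm{score}(\mathcal G)\le\mathcal L_0-(N+1)\ln D+O_P(1).$$
There are finitely many graphs, so the empty graph is the unique maximizer with probability tending to one. ∎
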